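\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}[section]
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gs}{\mathcal{G}_{\mathcal{B}}^n(S,T)}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The Exact Tradeoff Between Price of Anarchy and Stability Margin in Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish use of shared infrastructure can be inefficient, but the loss is smaller when agents strongly prefer their equilibrium actions to their system-optimal ones. The stability margin $S$ measures this preference. Hill, Collins, and Brown bounded the price of anarchy of tolled atomic congestion games in terms of $S$, using a linear program of exponential size, and asked for a matching lower bound. We determine the exact value with a linear program of polynomial size. The result covers any $n\ge2$ agents, any finite basis of positive, nondecreasing, convex costs, and any linear local tolls. It holds for every $S$ below a computable threshold. Above the threshold no game exists, and at the threshold itself we prove only the upper bound. We then show that the earlier bound is exact on this range for marginal-cost tolls and for untolled polynomial costs. In general it is not exact: for a family of costs and constant tolls depending on $n$, it is too large by a factor $\Omega(\log n/\log\log n)$.
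\end{abstract}

\section{Introduction}

The users of a road or communication network choose routes for their own benefit and impose delays on one another. The \emph{price of anarchy} (PoA) measures the resulting loss by comparing the costliest equilibrium with an optimal allocation. For atomic congestion games~\cite{rosenthal} without tolls, it is known exactly for polynomial costs~\cite{aland} and is characterized in general by smoothness~\cite{roughgarden}.

A designer can reduce the loss with tolls. Linear programming is a standard tool for bounding the PoA~\cite{bilo}. When each toll depends only on the resource where it is charged, a tractable linear program (LP) gives the exact PoA, and a related LP gives the best tolls~\cite{chandan,taxes}.

These guarantees ignore how firmly an equilibrium is held. The \emph{stability margin} is the total extra cost that agents would incur by moving, each one alone, from a worst equilibrium to an optimal allocation, divided by the equilibrium system cost. Seaton and Brown~\cite{seaton} showed that a margin of at least $S$ improves the smoothness bound $\lambda/(1-\mu)$ to $\max\{1,\lambda/(1-\mu+S)\}$. Singh and Brown~\cite{singh} gave an LP bound for payoff-maximizing resource allocation games. Closest to this paper, Hill, Collins, and Brown~\cite{hcb} proved an upper bound $1/p^\star(S)$ for congestion games with linear local tolls, where $p^\star(S)$ is the value of an LP with exponentially many variables. They suggested that their numerical bounds for untolled polynomial games are tight, and left a matching lower bound open.

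Two obstacles stand in the way. A solution of their LP describes a game with an equilibrium $a$ and a second allocation $o$, but $o$ need not be optimal and $a$ need not be a worst equilibrium. For $S=0$ this is harmless, because a better optimum or a worse equilibrium only raises the PoA. For $S>0$, either one changes the pair of allocations at which the margin is measured, so the game may fall outside the class being studied.

We overcome both obstacles. For $n\ge2$ agents, $m$ positive, nondecreasing, convex basis functions, and linear local tolls, our contributions are the following.
\begin{enumerate}
\item First, Theorem~\ref{thm:main} gives an LP of polynomial size that is feasible on an interval $[0,\bar S]$ of margins. It yields the exact PoA for all $S<\bar S$ and an upper bound at $\bar S$. No game has margin above $\bar S$.
\item Next, Theorem~\ref{thm:small} reduces the LP to $m(n+1)^2$ nonnegative variables and $n+2$ constraints when cost plus toll is nondecreasing in the load.
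\item Finally, we answer the tightness question. For $S<\bar S$, the bound of~\cite{hcb} is exact under marginal-cost tolls and for untolled polynomial costs (Proposition~\ref{prop:tight}). It is not exact for a certain untolled affine basis (Proposition~\ref{prop:affine}), and with constant tolls it can be off by an unbounded factor (Proposition~\ref{prop:gap}).
\end{enumerate}

We group resources by usage pattern, as in~\cite{chandan,taxes}. Our LP also tracks a minimizer of the potential, a device familiar from work on the price of stability~\cite{anshelevich,unintended}. To eliminate unwanted equilibria we adapt \emph{spatial coupling} from coding theory, in particular the shift argument of Yedla, Jian, Nguyen, and Pfister~\cite{yedla}. We prove the version that we need in full.

\section{Model}

A game $G$ has agents $[n]=\{1,\dots,n\}$, with $n\ge2$, and a finite set $E$ of resources. Agent $i$ picks an action $a_i\in\mathcal A_i\subseteq2^E$, and $|a|_e$ denotes the number of users of $e$ in the allocation $a$. We allow an action to be listed several times under different names, which affects none of the quantities below.

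Each user of $e$ pays $\ell_e(|a|_e)$, where $\ell_e=\sum_{j\in[m]}\alpha_{e,j}b_j$ and $\alpha_{e,j}\ge0$. The basis $\mathcal B=\{b_1,\dots,b_m\}$ consists of positive, nondecreasing, convex functions on $[n]$. (The model of~\cite{hcb} also permits zero values.) With $c_j(x)\coloneqq xb_j(x)$ and $c_j(0)\coloneqq0$, the system cost is
\[
L(a)\coloneqq\sum_{e,j}\alpha_{e,j}c_j(|a|_e).
\]
Each $c_j$ is convex on $\{0,\dots,n\}$, so its increments are at least $c_j(1)>0$. We write $\mathcal G^n_{\mathcal B}$ for the class of such games in which every allocation has positive system cost. Functions on $\{0,\dots,n\}$ are extended to $[0,n]$ by linear interpolation.

\subsection{Tolling Mechanisms}

A linear local mechanism $T$ is given by functions $\tau_j:[n]\to\mathbb R_{\ge0}$, and it charges the toll $\sum_j\alpha_{e,j}\tau_j$ on resource $e$. With $f_j\coloneqq b_j+\tau_j$, agent $i$ experiences the cost
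\[
J_i(a)\coloneqq\sum_{e\in a_i}\sum_j\alpha_{e,j}f_j(|a|_e).
\]
Marginal-cost tolls are those with $f_j(x)=c_j(x)-c_j(x-1)$. Whenever a function is evaluated outside its domain below, the term has a zero coefficient and is omitted.

\subsection{Nash Equilibrium}

An allocation $a$ is a (pure Nash) \emph{equilibrium} if no agent $i$ can lower $J_i$ by changing its own action. Let $\varphi_j(x)\coloneqq\sum_{u=1}^xf_j(u)$. Rosenthal's potential~\cite{rosenthal}, $\Phi(a)\coloneqq\sum_{e,j}\alpha_{e,j}\varphi_j(|a|_e)$, satisfies
\[
J_i(a_i',a_{-i})-J_i(a)=\Phi(a_i',a_{-i})-\Phi(a).
\]
In particular, every minimizer of $\Phi$ is an equilibrium. An equilibrium is \emph{worst} if it maximizes $L$ among equilibria, and an allocation is \emph{optimal} if it minimizes $L$.

\subsection{Performance Metrics and Research Goal}

For allocations $a$ and $o$, let
\[
M(a,o)\coloneqq\sum_{i\in[n]}\big[J_i(o_i,a_{-i})-J_i(a)\big].
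\]
As in~\cite{hcb}, the stability margin $\mathcal S(G,T)$ is the maximum of $M(a,o)/L(a)$ over worst equilibria $a$ and optimal allocations $o$. For $S\ge0$, the class $\Gs$ consists of the games in $\mathcal G^n_{\mathcal B}$ with $\mathcal S(G,T)\ge S$. We write $\PoA(S)$ for the supremum over this class of $L(a)/L(o)$, with $a$ a worst equilibrium and $o$ optimal.

The main theorem of~\cite{hcb} states that $\PoA(S)\le1/p^\star(S)$. Its LP has a variable $\theta(P,Q,j)\ge0$ for each $j$ and each pair of sets $P,Q\subseteq[n]$, which are the users of a resource in $a$ and in $o$:
\begin{equation}\label{eq:old}
p^\star(S)=\min\sum c_j(|Q|)\theta\quad\text{s.t.}\quad\sum c_j(|P|)\theta=1,\quad\sum_i\Delta_i\ge S,\quad\Delta_i\ge0\ \ \forall i,
\end{equation}
where $\Delta_i\coloneqq\sum\big[\mathbf 1_{i\in Q\setminus P}f_j(|P|+1)-\mathbf 1_{i\in P\setminus Q}f_j(|P|)\big]\theta$. Here and below, an unindexed sum runs over all indices of $\theta$.

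\begin{problem}\label{prob}
Given $n$, $\mathcal B$, and $T$, determine $\PoA(S)$ exactly, and decide whether it equals $1/p^\star(S)$.
\end{problem}

\section{Main Results}

We address Problem~\ref{prob} in three parts. Theorem~\ref{thm:main} gives the exact LP, Theorem~\ref{thm:small} simplifies it for nondecreasing $f_j$, and Proposition~\ref{prop:tight} identifies classes in which it agrees with~\eqref{eq:old}.

\subsection{The Exact Tradeoff Between Price of Anarchy and Stability Margin}

Our LP describes three allocations: a worst equilibrium $a$, an optimum $o$, and a potential minimizer $g$. We use $\Lambda=\{\mathsf a,\mathsf o,\mathsf g\}$ as their labels. The \emph{pattern} of a resource is the tuple $(D_1,\dots,D_n)$, where $D_i\subseteq\Lambda$ lists the allocations in which agent $i$ uses it. Its \emph{type} is $t=(t_D)_{D\subseteq\Lambda}$, where $t_D=|\{i:D_i=D\}|$. There are $\binom{n+7}{7}$ types.

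Fix a pattern of type $t$ and integers $k,l\ge0$ with $k+l\le n$. Uniformly at random, give label $\mathsf o$ to $k$ agents, label $\mathsf g$ to $l$ others, and label $\mathsf a$ to the rest. Let $X_t(k,l)$ count the agents $i$ whose label lies in $D_i$. Its law depends on the pattern only through $t$. The law is computable in polynomial time, because the number of labelings with $X_t(k,l)=x$ is the coefficient of $\zeta^xu_{\mathsf o}^ku_{\mathsf g}^lu_{\mathsf a}^{n-k-l}$ in $\prod_D(\zeta\sum_{s\in D}u_s+\sum_{s\notin D}u_s)^{t_D}$.

For variables $\theta(t,j)\ge0$, define the linear forms
\[
L_\theta(k,l)\coloneqq\sum\theta(t,j)\,\E c_j(X_t(k,l)),\qquad
\Phi_\theta(k,l)\coloneqq\sum\theta(t,j)\,\E\varphi_j(X_t(k,l)).
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $\mathcal B$ be a finite basis of positive, nondecreasing, convex functions, and let $T$ be a linear local mechanism. For $S\ge0$, consider the LP
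\begin{subequations}\label{eq:big}
\begin{align}
r^\star(S)=\min_{\theta\ge0}\quad&L_\theta(n,0)\\
\text{s.t.}\quad&L_\theta(0,0)=1,\qquad L_\theta(0,n)\le1,\label{eq:norm}\\
&\Phi_\theta(1,0)-\Phi_\theta(0,0)\ge S/n,\qquad\Phi_\theta(0,1)\ge\Phi_\theta(0,0),\label{eq:ne}\\
&L_\theta(k,l)\ge L_\theta(n,0)\quad\forall k,l,\label{eq:opt}\\
&\Phi_\theta(k,l)\ge\Phi_\theta(0,n)\quad\forall k,l.\label{eq:pot}
\end{align}
\end{subequations}
It is feasible exactly for $S$ in a bounded interval $[0,\bar S]$, and $\Gs$ is empty for $S>\bar S$. If $S=0$ or $0<S<\bar S$, then the class is nonempty and
\[
\PoA(S)=1/r^\star(S).
\]
Every game with margin $\bar S$ has PoA at most $1/r^\star(\bar S)$. Moreover, $r^\star\ge p^\star$ on $[0,\bar S]$.
\end{theorem}
\medskip

The LP has $m\binom{n+7}{7}$ variables and $O(n^2)$ further constraints, and maximizing $S$ subject to those constraints gives $\bar S$. Constraint~\eqref{eq:opt} makes $o$ optimal, and~\eqref{eq:pot} makes $g$ a potential minimizer. The requirement that $a$ be a \emph{worst} equilibrium is not linear, since it says that each allocation either costs at most $L(a)$ or is not an equilibrium. The LP keeps just one of its consequences, $L(g)\le L(a)$. Lemma~\ref{lem:remove} shows that this consequence is enough.

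We build games from components with disjoint resource sets. An action is a union of one action from each component, and we specify which unions are allowed. The quantities $L$, $\Phi$, and $M$ add over components. Giving a component \emph{weight} $w$ multiplies its coefficients $\alpha_{e,j}$, and hence these three quantities, by $w$. A resource is \emph{private} if only one agent can use it. Our first component rewards agents for acting alike.

\begin{lemma}\label{lem:gadget}
Suppose some $f_j$ is not constant on $[n]$, and let $\frac{n-1}2\le\beta\le n-1$. There is a component $H_\beta$, with actions \emph{in} and \emph{out} for every agent, such that:
\begin{enumerate}
\item its potential is a function $U(k)$ of the number $k$ of agents that are in, and $U(k+1)-U(k)=\beta-k$;
\item its system cost is minimized when all agents are out.
\end{enumerate}
\end{lemma}
\medskip

\textit{Proof:} Drop the index $j$. Let $x\le n-1$ be least with $\Delta\coloneqq f(x+1)-f(x)\ne0$, so that $f(x)=f(1)$. Each shared resource below has cost $b$ and is assigned to a pair of distinct agents. In addition, $x-1$ agents outside the pair use it in both of their actions.

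Suppose $\Delta>0$. For each ordered pair $(i,i')$, create a resource that $i$ uses when in and $i'$ uses when out. Each agent uses exactly $n-1$ resources as a pair member, whichever action it takes, and both members are present on exactly $k(n-k)$ resources. Up to additive constants, the potential is therefore $\Delta k(n-k)$ and the system cost is $[c(x+1)-2c(x)+c(x-1)]k(n-k)$. The latter is minimized at $k=0$ by convexity. With weight $1/(2\Delta)$, the potential increments become $\frac{n-1}2-k$. To finish, add to each in-action a private resource whose cost plus toll is $\beta-\frac{n-1}2$.

Suppose $\Delta<0$. For each unordered pair, create a resource that each member uses when in. Add to each out-action a private resource with cost $wb$, where $w=n-1-\beta|\Delta|/f(1)$. Since $|\Delta|\le f(1)$, we have $0\le w\le n-1$. If an agent moves in while $k$ others are in, the potential changes by $(n-1-w)f(1)+k\Delta=|\Delta|(\beta-k)$. The system cost changes by at least $(n-1-w)c(1)\ge0$. Give this component weight $1/|\Delta|$.\done

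\begin{lemma}\label{lem:remove}
Suppose some $f_j$ is not constant on $[n]$. Let $G\in\mathcal G^n_{\mathcal B}$ have action sets $\{a_i,o_i,g_i\}$, where $a$ is an equilibrium, $o$ is optimal, $g$ minimizes $\Phi$, and $L(g)\le L(a)$. For every $\varepsilon>0$, there is $\hat G\in\mathcal G^n_{\mathcal B}$ with a worst equilibrium $\hat a$ and an optimum $\hat o$ such that
\[
|\hat L(\hat a)-L(a)|\le\varepsilon,\qquad|\hat L(\hat o)-L(o)|\le\varepsilon,\qquad\hat M(\hat a,\hat o)\ge M(a,o)-\varepsilon.
\]
\end{lemma}
\medskip

The idea is to line up many copies of $G$ and give each agent a counter that records how far along the line it plays $g_i$. Advancing the lagging counters together lowers the potential. Because the agents switch at staggered positions, some agent also gains by advancing alone. Every equilibrium is thus pushed close to $g$, except for one near $a$ that a light copy of $H_\beta$ holds in place.

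\medskip
\textit{Proof:} We treat $a_i,o_i,g_i$ as differently named actions, even when they coincide as sets.

\textit{Step 1: Breaking ties.} If $o$ minimizes $\Phi$, delete the actions $g_i$ and let $g$ denote $o$. The hypotheses still hold. Otherwise, $\Phi(g)<\Phi(o)$.

Fix a small $\eta>0$ and add to each $a_i$ a private resource with cost $\eta b_1$. If $g\ne o$, make two more changes. Add to each $g_i$ a private resource with cost $\eta^3b_1$, and attach $H_{(n-1)/2}$ with weight $\eta^2$, where agent $i$ is in exactly when it plays $g_i$. This component has potential $\eta^2k(n-k)/2$ plus a constant. Call the resulting game $G'$. Its functions $L',\Phi',M'$ differ from $L,\Phi,M$ by $O(\eta)$. For small $\eta$ the following hold.
\begin{itemize}
\item[(a)] \emph{The allocation $o$ is the unique minimizer of $L'$.} It minimizes the cost of every component, and every other allocation pays for one of the resources with cost $\eta b_1$ or $\eta^3b_1$.
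\item[(b)] \emph{The allocation $g$ is the unique minimizer of $\Phi'$.} Let $s\ne g$. Then $\Phi'(s)-\Phi'(g)+n\eta^3f_1(1)$ is at least $\eta f_1(1)$ if $s$ contains some $a_i$. It is at least $\eta^2/2$ if $s$ mixes $o$ and $g$, and at least $\Phi(o)-\Phi(g)>0$ if $s=o$.
\item[(c)] \emph{We have $L'(g)<L'(a)$,} since $L'(a)-L'(g)\ge n\eta b_1(1)-O(\eta^2)$.
\item[(d)] \emph{A unilateral deviation from $a$ lowers $\Phi'$ by at most $C\eta$,} for a constant $C>0$ independent of $\eta$, since $a$ is an equilibrium of $G$.
\end{itemize}
Choose $\delta>0$ so that $L'(s)\ge L'(o)+\delta$ for $s\ne o$ and $\Phi'(s)\ge\Phi'(g)+\delta$ for $s\ne g$. Let $K=\max\Phi'$, and fix an integer $R>n^2K/\delta$.

\textit{Step 2: Coupling copies.} Let $N$ be a large integer. Constants in $O(1/N)$ terms may depend on $\eta$ and $R$. For each $u\in[N]$ and $\omega\in\{0,\dots,R-1\}^n$, take a copy $(u,\omega)$ of $G'$ with weight $1/(NR^n)$. These weights sum to one.

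An action of agent $i$ in $\hat G$ is a pair $(s_i,q_i)$, with $s_i\in\{a_i,o_i\}$ and a counter $q_i\in\{R,\dots,N\}$. In copy $(u,\omega)$, this action plays
\[
g_i\ \text{ if }u+\omega_i\le q_i,\qquad s_i\ \text{ otherwise.}
\]
We attach one more component, the \emph{trigger}. It is $H_{n-3/2}$ with weight $\gamma=4C\eta$, and agent $i$ is in exactly when it plays $\hat a_i\coloneqq(a_i,R)$. By Lemma~\ref{lem:gadget}, an agent that moves out raises the trigger's potential by $\gamma/2$ if all agents were in, and otherwise lowers it by at least $\gamma/2$. Let $h=O(\eta)$ be the trigger's system cost when all agents are out, which is its minimum.

\textit{Step 3: Locating the equilibria.} We distinguish three cases by the state of the trigger.

\emph{All agents are in.} The allocation is $\hat a$, and it plays $a$ in every copy with $u>R$. By (d), any deviation changes the potential by at least $\gamma/2-C\eta-KR/N$. This is positive for large $N$, so $\hat a$ is an equilibrium.

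\emph{Some but not all agents are in.} Let an agent that is in move to $(a_i,R+1)$. This affects copies of total weight at most $1/N$, so the potential changes by at most $K/N-\gamma/2<0$. The allocation is not an equilibrium.

\emph{All agents are out.} Raising a counter now leaves the trigger unchanged. Fix $s$, and let $\Psi(q)$ be $N$ times the total potential of the copies. Suppose that some agent $i_0$ has $s_{i_0}\ne g_{i_0}$ and $q_{i_0}\le N-nR$. We show that the allocation is not an equilibrium.

Split $\{q_{i_0}+1,\dots,q_{i_0}+nR\}$ into $n$ intervals of length $R$. One of them, say $\{v,\dots,v+R-1\}$, contains no counter. Let $P=\{i:q_i<v\}$, which contains $i_0$. Let $q'=q+\sum_{i\in P}\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Then $q'_i\le v\le N$ for $i\in P$, and the agents outside $P$ play $g_i$ in all copies with $u\le v$. Hence, for every $\omega$:
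\begin{itemize}
\item if $u>v$, copy $(u,\omega)$ has the same allocation under $q$ and $q'$;
\item if $u<v$, copy $(u+1,\omega)$ under $q'$ has the allocation of copy $(u,\omega)$ under $q$;
\item copy $(1,\omega)$ under $q'$ has allocation $g$, and copy $(v,\omega)$ under $q$ has allocation $(s_P,g_{-P})\ne g$.
\end{itemize}
All terms but those in the last item cancel, so
\begin{equation}\label{eq:shift}
\Psi(q')-\Psi(q)=\Phi'(g)-\Phi'(s_P,g_{-P})\le-\delta.
\end{equation}

Next, take $i\ne i'$ and any counter vector $\tilde q$ with $\tilde q_i,\tilde q_{i'}<N$. A copy contributes to the mixed difference
\[
\Psi(\tilde q+\mathbf e_i+\mathbf e_{i'})-\Psi(\tilde q+\mathbf e_i)-\Psi(\tilde q+\mathbf e_{i'})+\Psi(\tilde q)
\]
only if $u+\omega_i=\tilde q_i+1$ and $u+\omega_{i'}=\tilde q_{i'}+1$. At most $R^{n-1}$ copies qualify, and each contributes at most $2K/R^n$ in absolute value. Raising the counters in $P$ one at a time writes $\Psi(q')-\Psi(q)$ as $\sum_{i\in P}[\Psi(q+\mathbf e_i)-\Psi(q)]$ plus $\binom{|P|}2$ mixed differences. With~\eqref{eq:shift}, this gives
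\[
\sum_{i\in P}\big[\Psi(q+\mathbf e_i)-\Psi(q)\big]\le-\delta+n^2K/R<0.
\]
So some agent gains by raising its counter, as claimed.

\textit{Step 4: Costs and margin.} By Step 3, in any equilibrium other than $\hat a$, all agents are out and every copy with $u\le N-(n+1)R$ has allocation $g$. Such an equilibrium costs at most $L'(g)+h+O(1/N)$, whereas $\hat L(\hat a)\ge L'(a)+h-O(1/N)$. By (c), $\hat a$ is a worst equilibrium for large $N$. Its cost is $L(a)+O(\eta)+O(1/N)$.

Let $\hat o$ be any optimum of $\hat G$. Comparing it with the allocation in which each agent plays $(o_i,R)$ gives
\[
L'(o)+h\le\hat L(\hat o)\le L'(o)+h+O(1/N).
\]
In particular, all system costs in $\hat G$ are positive. By the choice of $\delta$, the copies in which $\hat o$ does not play $o$ have total weight $O(1/N)$. The copies therefore contribute $M'(a,o)+O(1/N)$ to $\hat M(\hat a,\hat o)$. The trigger's contribution is nonnegative, since all agents are in at $\hat a$. Taking $\eta$ small and then $N$ large proves the lemma.\done

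\textit{Proof of Theorem~\ref{thm:main}:} We pass from games to feasible points, then from feasible points to games, and finally make $a$ a worst equilibrium.

\textit{Step 1:} Let $G\in\Gs$, let $a$ and $o$ attain its margin, and let $g$ minimize $\Phi$. Since $g$ is an equilibrium, $L(g)\le L(a)$. Let $\theta(t,j)$ be the sum of $\alpha_{e,j}/L(a)$ over the resources of type $t$.

Consider the allocations in which $k$ agents play $o_i$, $l$ agents play $g_i$, and the rest play $a_i$. Then $L_\theta(k,l)$ and $\Phi_\theta(k,l)$ are the averages of $L/L(a)$ and $\Phi/L(a)$ over these allocations. In particular,
\[
n\big[\Phi_\theta(1,0)-\Phi_\theta(0,0)\big]=M(a,o)/L(a)\ge S.
\]
The other constraints follow by averaging the defining inequalities of $a$, $o$, and $g$. So the LP is feasible and $r^\star(S)\le L(o)/L(a)$. This gives the upper bound on the PoA, and shows that the class is empty when the LP is infeasible.

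\textit{Step 2:} Let $\theta$ be feasible for $S$, and let $\nu_t$ be the number of patterns of type $t$. For each $(t,j)$ and each pattern of type $t$, create a resource with cost $\theta(t,j)b_j/\nu_t$. Agent $i$ has three actions $a_i,o_i,g_i$, each consisting of the resources whose set $D_i$ contains the corresponding label. Call this game $G_\theta$.

The construction is invariant under permutations of the agents. Hence \emph{every} allocation with label counts $(k,l)$ has cost $L_\theta(k,l)$ and potential $\Phi_\theta(k,l)$. By~\eqref{eq:norm}--\eqref{eq:pot}, $a$ is an equilibrium, $o$ is optimal, $g$ minimizes $\Phi$, and $L(g)\le L(a)=1$. Each agent loses at least $S/n$ by deviating from $a$ to $o_i$. Grouping resources by their users in $a$ and $o$ gives a feasible point of~\eqref{eq:old} with value $L(o)$, so $r^\star(S)\ge p^\star(S)$.

Let $F=\max_{j,x}f_j(x)/b_j(1)$. Since tolls are nonnegative,
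\[
1+S\le\sum_iJ_i(o_i,a_{-i})\le F\,L(o)\le F.
\]
Thus $L(o)\ge1/F$, so $G_\theta\in\mathcal G^n_{\mathcal B}$ and $r^\star(S)>0$. Also, the feasible values of $S$ are bounded. Step~1, applied to any game, shows that $S=0$ is feasible. As $S$ enters only a right-hand side of the LP, the feasible values form a closed interval $[0,\bar S]$, on which $r^\star$ is piecewise linear and continuous.

\textit{Step 3:} It remains to show $\PoA(S)\ge1/r^\star(S)$. If $S=0$, take an optimal $\theta$. Then $G_\theta$ belongs to the class, and its worst equilibrium costs at least $1$.

Suppose $0<S<\bar S$. If every $f_j$ is constant, take an optimal $\theta$ and delete the actions $g_i$ from $G_\theta$. Each $a_i$ is then strictly dominant, so $a$ is the only equilibrium. This game has margin at least $S$ and PoA equal to $1/r^\star(S)$.

Otherwise, choose $S'\in(S,\bar S]$ and an optimal $\theta$ for $S'$, and apply Lemma~\ref{lem:remove} to $G_\theta$. The resulting game has margin at least $(S'-\varepsilon)/(1+\varepsilon)$, which exceeds $S$ for small $\varepsilon$. Its PoA is at least $(1-\varepsilon)/(r^\star(S')+\varepsilon)$. Let $\varepsilon\to0$ and then $S'\to S$.\done

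\subsection{A Smaller Program for Nondecreasing Experienced Costs}

Suppose every $f_j$ is nondecreasing, as it is with no tolls, constant tolls, or marginal-cost tolls. We show that $g$ can then be eliminated, and that a resource is described by its loads $Y$ in $a$ and $Z$ in $o$.

For $Y,Z\in\{0,\dots,n\}$, take sets $P,Q\subseteq[n]$ of sizes $Y,Z$ that overlap as little as possible. Then $y\coloneqq|P\setminus Q|=\min\{Y,n-Z\}$ and $z\coloneqq|Q\setminus P|=\min\{Z,n-Y\}$. With $V$ a uniformly random $k$-subset of $[n]$, define
\[
M_j(Y,Z)\coloneqq zf_j(Y+1)-yf_j(Y),\qquad
c_j^k(Y,Z)\coloneqq\E\,c_j\big(|P\setminus V|+|Q\cap V|\big).
\]

\begin{theorem}\label{thm:small}
In the setting of Theorem~\ref{thm:main}, suppose every $f_j$ is nondecreasing. For every $S\ge0$, the following LP in variables $\theta(Y,Z,j)$ is feasible exactly when~\eqref{eq:big} is, and it has the same value:
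\begin{subequations}\label{eq:small}
\begin{align}
r^\star(S)=\min_{\theta\ge0}\quad&\sum c_j(Z)\,\theta\\
\text{s.t.}\quad&\sum c_j(Y)\,\theta=1,\qquad\sum M_j(Y,Z)\,\theta\ge S,\label{eq:s1}\\
&\sum\big[c_j^k(Y,Z)-c_j(Z)\big]\theta\ge0,\qquad k=0,\dots,n-1.\label{eq:s2}
\end{align}
\end{subequations}
If~\eqref{eq:s2} is deleted, the value becomes $p^\star(S)$.
\end{theorem}
\medskip

For such tolls, the $n$ inequalities~\eqref{eq:s2} are therefore the whole difference between the bound of~\cite{hcb} and the exact value. We call~\eqref{eq:small} without~\eqref{eq:s2} the \emph{relaxed} LP.

\medskip
\textit{Proof of Theorem~\ref{thm:small}:}

\textit{Step 1: Reducing overlaps.} Consider a resource whose user sets $P,Q$ in $a,o$ overlap more than necessary. Then there are agents $i\in P\cap Q$ and $i'\notin P\cup Q$. Replace $i$ by $i'$ in $Q$. This preserves $Y$ and $Z$, and it raises the resource's contribution to $M(a,o)$ by $f_j(Y+1)-f_j(Y)\ge0$ per unit of weight.

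The replacement adds $\mathbf 1_{i'\in V}-\mathbf 1_{i\in V}$ to the load $|P\setminus V|+|Q\cap V|$. Given $V\setminus\{i,i'\}$, the old load is fixed and the added term has mean zero. By Jensen's inequality, the expected cost does not fall.

Forgetting $g$ and repeating this replacement turns a feasible point of~\eqref{eq:big} into a feasible point of~\eqref{eq:small} with the same value. It likewise turns a feasible point of~\eqref{eq:old} into one of the relaxed LP. Conversely, given a point of the relaxed LP, spread each $\theta(Y,Z,j)$ evenly over the minimally overlapping pairs $(P,Q)$. All $\Delta_i$ are then equal and at least $S/n$, so we obtain a feasible point of~\eqref{eq:old}. This proves the last claim.

\textit{Step 2: Interpolating loads.} Let $\theta$ be feasible for~\eqref{eq:small}. We must find a feasible point of~\eqref{eq:big} whose value is no larger. For $\rho\in[0,1]$, put $Z_\rho=Y+\rho(Z-Y)$ and
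\[
\bar L(\rho)=\sum c_j(Z_\rho)\theta,\qquad\bar\Phi(\rho)=\sum\varphi_j(Z_\rho)\theta,\qquad\bar M(\rho)=\sum M_j(Y,Z_\rho)\theta.
\]
The functions $\bar L$ and $\bar\Phi$ are convex. The function $M_j(Y,\cdot)$ has slope $f_j(Y+1)$ on $(0,n-Y)$ and slope $f_j(Y)$ on $(n-Y,n)$, so it is concave, and so is $\bar M$. The constraints give $\bar M(1)\ge S$ and, with $k=0$, $\bar L(1)\le\bar L(0)=1$.

Let $\pi$ be a one-sided slope of $M_j(Y,\cdot)$ at the point $Y$. It equals $f_j(1)$ if $Y=0$, equals $f_j(n)$ if $Y=n$, and lies in $\{f_j(Y),f_j(Y+1)\}$ otherwise. In each case it is a subgradient of $\varphi_j$ at $Y$. Hence
\[
\varphi_j(Z_\rho)-\varphi_j(Y)\ge\rho\pi(Z-Y)\ge\rho\big[M_j(Y,Z)-M_j(Y,Y)\big],
\]
and summing gives
\begin{equation}\label{eq:key}
\bar\Phi(\rho)-\bar\Phi(0)\ge\rho\big[\bar M(1)-\bar M(0)\big].
\end{equation}

\textit{Step 3: Choosing $g$.} \emph{Case A: $\bar M(0)<S$.} Keep the resources described by $\theta$ and take $g=a$. Constraints~\eqref{eq:norm}--\eqref{eq:opt} follow from~\eqref{eq:s1} and~\eqref{eq:s2}. By Jensen's inequality and~\eqref{eq:key}, the potential at label counts $(k,l)$ is at least $\bar\Phi(k/n)\ge\bar\Phi(0)$. This is~\eqref{eq:pot}.

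\emph{Case B: $\bar M(0)\ge S$.} By concavity, $\bar M\ge S$ on $[0,1]$. Let $\rho_o$ minimize $\bar L$ and let $\rho_g$ minimize $\bar\Phi$ on $[0,1]$. For each $(Y,Z,j)$, draw a random type as follows. Round $Z_{\rho_o}$ and $Z_{\rho_g}$ randomly to adjacent integers, preserving their means. Let the resource have $Y$ users in $a$ and the rounded numbers of users in $o$ and $g$. Choose each of the last two user sets to overlap the first minimally. Distribute the weight $\theta(Y,Z,j)$ according to the law of this type, and call the result $\theta'$. By linear interpolation,
\begin{gather*}
L_{\theta'}(0,0)=1,\quad L_{\theta'}(n,0)=\bar L(\rho_o),\quad L_{\theta'}(0,n)=\bar L(\rho_g),\quad\Phi_{\theta'}(0,n)=\bar\Phi(\rho_g),\\
\Phi_{\theta'}(1,0)-\Phi_{\theta'}(0,0)=\bar M(\rho_o)/n,\qquad\Phi_{\theta'}(0,1)-\Phi_{\theta'}(0,0)=\bar M(\rho_g)/n.
\end{gather*}
So~\eqref{eq:ne} holds, and~\eqref{eq:norm} holds because $\bar L(\rho_g)\le\max\{\bar L(0),\bar L(1)\}=1$. At label counts $(k,l)$, the random resource has mean load $Z_\rho$, where $\rho=(k\rho_o+l\rho_g)/n\in[0,1]$. Jensen's inequality gives
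\[
L_{\theta'}(k,l)\ge\bar L(\rho)\ge\bar L(\rho_o),\qquad\Phi_{\theta'}(k,l)\ge\bar\Phi(\rho)\ge\bar\Phi(\rho_g),
\]
which are~\eqref{eq:opt} and~\eqref{eq:pot}. The value of $\theta'$ is $\bar L(\rho_o)\le\bar L(1)$, as required.\done

\subsection{The PoA with Marginal-Cost Tolls and without Tolls}

We now give two settings in which the bound of~\cite{hcb} is exact. For integers $d,k\ge1$, let
\[
\sigma_k=\frac{(k+1)^d}{k^{d+1}}-1,\qquad\mu_k=\frac{(k+2)^d-(k+1)^d}{(k+1)^{d+1}-k^{d+1}},\qquad\lambda_k=(k+1)^d-\mu_kk^{d+1}.
\]
The numbers $\sigma_k$ decrease from $\sigma_1=2^d-1$ toward $-1$.

\begin{proposition}\label{prop:tight}
Let $n\ge2$. In each of the following settings, $\bar S=\max\{S:p^\star(S)\le1\}$, and $\PoA(S)=1/p^\star(S)$ for $0\le S<\bar S$:
\begin{enumerate}
\item marginal-cost tolls, with any positive, nondecreasing, convex basis;
\item no tolls, with $\mathcal B=\{1,x,\dots,x^d\}$.
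\end{enumerate}
In the second setting, $\bar S=2^d-1$. If $0\le S<2^d-1$, $\sigma_{k+1}\le S\le\sigma_k$, and $n\ge k+2$, then
\begin{equation}\label{eq:closed}
\PoA(S)=\frac{\lambda_k}{1-\mu_k+S}.
\end{equation}
\end{proposition}
\medskip

The second setting confirms the tightness suggested in~\cite{hcb}. At $S=0$, formula~\eqref{eq:closed} is the value found in~\cite{aland}. It has the shape of the bound in~\cite{seaton}, with parameters that vary with $S$ and with $\mu_k>1$ allowed. Parameters are tuned in a similar way for approximate equilibria in~\cite{cks}.

\medskip
\textit{Proof:} On $[0,\bar S]$ we have $p^\star\le r^\star\le1$. For the first assertion it therefore suffices to take an optimal point $\theta$ of the relaxed LP with value $p^\star(S)\le1$, and to produce a feasible point of~\eqref{eq:big} or~\eqref{eq:small} whose value is no larger.

\textit{Marginal-cost tolls.} Here $\varphi_j=c_j$, so $\bar\Phi=\bar L$ in the preceding proof. Inequality~\eqref{eq:key} holds for every $\theta\ge0$. Since $\bar L(1)\le\bar L(0)$, it gives $\bar M(0)\ge\bar M(1)\ge S$. Case~B used~\eqref{eq:s2} only to obtain $\bar L(1)\le1$, so it provides the required point.

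\textit{No tolls.} Index the basis by the degree $j\in\{0,\dots,d\}$. The function $w\mapsto(w^{1/(d+1)}+1)^d=\sum_{i=0}^d\binom diw^{i/(d+1)}$ is concave. The line $\lambda_k+\mu_kw$ meets it at $w=k^{d+1}$ and $w=(k+1)^{d+1}$. Hence $(u+1)^d\le\lambda_k+\mu_ku^{d+1}$ for every integer $u\ge0$, and in particular $\lambda_k\ge1$. Dividing by $(u+1)^{d-j}$ gives $(u+1)^j\le\lambda_k+\mu_ku^{j+1}$.

For $Z\ge1$, take $u=\lfloor Y/Z\rfloor$, so that $uZ\le Y$ and $Y+1\le(u+1)Z$. We obtain
\begin{equation}\label{eq:smooth}
M_j(Y,Z)\le Z(Y+1)^j-Y^{j+1}\le\lambda_kc_j(Z)+(\mu_k-1)c_j(Y).
\end{equation}
This also holds for $Z=0$. Summing against $\theta$ gives $p^\star(S)\ge(1-\mu_k+S)/\lambda_k$.

If $n\ge k+2$, both inequalities in~\eqref{eq:smooth} are equalities at the indices $(k,1,d)$ and $(k+1,1,d)$. There, $M_d(Y,Z)/c_d(Y)$ equals $\sigma_k$ and $\sigma_{k+1}$, respectively. Mixing these two indices shows that $p^\star(S)=(1-\mu_k+S)/\lambda_k$ for nonnegative $S\in[\sigma_{k+1},\sigma_k]$.

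Now let $n\ge2$ be arbitrary. Put $A=M_j(Y,Z)-\sigma_1c_j(Y)$ and $B=c_j(Z)-c_j(Y)$. A normalized point has margin $\sigma_1+\sum A\theta$ and value $1+\sum B\theta$. Since $\lambda_1+\mu_1=2^d$, inequality~\eqref{eq:smooth} with $k=1$ reads $A\le\lambda_1B$. The index $(1,1,d)$ has $A=B=0$. Hence $p^\star(S)\le1$ exactly when $S\le\sigma_1$.

For such $S$, let $A_+,B_+$ be the sums of $A\theta,B\theta$ over indices with $Z>Y$, and let $A_-,B_-$ be the sums over the others. If $\theta$ puts weight on an index with $Z>Y$, then $0<B_+\le-B_-$. Discard those indices, multiply the remaining weights by $\kappa=1+B_+/B_-\in[0,1)$, and restore the normalization by adding weight on $(1,1,d)$. The value is unchanged, because $\kappa B_-=B_-+B_+$. The margin does not fall, because $A_-/B_-\ge\lambda_1$ implies
\[
\kappa A_-\ge A_-+\lambda_1B_+\ge A_-+A_+.
\]
We may thus assume $Y\ge Z$ on the support of $\theta$. The random load defining $c_j^k(Y,Z)$ then has mean at least $Z$, so~\eqref{eq:s2} follows from Jensen's inequality. Theorems~\ref{thm:main} and~\ref{thm:small} complete the proof.\done

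\section{Examples}

\subsection{Games without Tolls}

Table~\ref{tab} evaluates~\eqref{eq:closed} for low degrees.

\begin{table}[h]
\centering
\caption{Exact PoA for untolled polynomial costs of degree at most $d$, with $n\ge4$}
\label{tab}
\begin{tabular}{c|c|c}
$d$&Range of $S$&$\PoA(S)$\\\hline
1&$[0,1)$&$5/(2+3S)$\\
2&$[0,1/8]$&$115/(12+19S)$\\
2&$[1/8,3)$&$23/(2+7S)$\\
3&$[0,11/16]$&$1163/(28+65S)$\\
3&$[11/16,7)$&$101/(15S-4)$
\end{tabular}
\end{table}

For other bases, the constraints~\eqref{eq:s2} can matter even when no toll is charged.

\begin{proposition}\label{prop:affine}
Let $n=8$ and $\mathcal B=\{x+32\}$, with no tolls. For $1/80<S<1/33$, the class $\Gs$ is nonempty and $\PoA(S)<1/p^\star(S)$.
\end{proposition}
\medskip

\textit{Proof:} Direct substitution gives $c_1(Z)-M_1(Y,Z)=c_1(Y)-\Gamma(Y,Z)$, where $\Gamma(Y,Z)=Z(Y-Z)+\min\{Z,8-Y\}$. Compare the following values:
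\[
\begin{array}{c|ccccccccc}
Y&0&1&2&3&4&5&6&7&8\\\hline
\max_Z\Gamma(Y,Z)&0&1&2&4&6&9&11&13&16\\
c_1(Y)/20&0&1.65&3.4&5.25&7.2&9.25&11.4&13.65&16
\end{array}
\]
They show that $c_1(Z)\ge M_1(Y,Z)+\frac{19}{20}c_1(Y)$, with equality only at $(8,4)$, at $(0,1)$, and at the irrelevant pair $(0,0)$. Hence $p^\star(S)=\frac{19}{20}+S$, and the only optimal weights are $\theta(8,4,1)=1/320$ and $\theta(0,1,1)=(S+\frac12)/33$.

For these weights, constraint~\eqref{eq:s2} with $k=7$ reads $4\cdot41/320\ge S+\frac12$. It fails for $S>1/80$, so $r^\star(S)>p^\star(S)$ for all such $S\le\bar S$. Finally, the single weight $\theta(1,1,1)=1/33$ satisfies~\eqref{eq:s2} by Jensen's inequality, which shows $\bar S\ge1/33$.\done

\subsection{An Unbounded Gap under Constant Tolls}

The next example uses a delay that rises as a resource approaches capacity.

\begin{proposition}\label{prop:gap}
For $n\ge16$, let $\kappa=\ln\ln n/\ln n$. Take the single basis function $b(x)=\big(\frac n{n+1-x}\big)^\kappa$, the constant toll $\tau=(\ln n)/\kappa$, and $S=(\ln n)/4$. Then $\Gs$ is nonempty, and
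\[
\PoA(S)\le12,\qquad\text{whereas}\qquad\frac1{p^\star(S)}\ge\frac{\ln n}{2\ln\ln n}.
\]
\end{proposition}
\medskip

\textit{Proof:} We drop the index $j$ from $c$ and $\theta$. The function $b$ is increasing and convex, with $b(1)=1$ and $b(n)=\ln n$. Also, $1/\ln n\le\kappa<1$ and $S=\kappa\tau/4$.

\textit{The relaxed LP.} The weights $\theta(n,0)=1/c(n)$ and $\theta(0,1)=(S+1+\tau/\ln n)/(1+\tau)$ satisfy~\eqref{eq:s1}. Hence
\[
p^\star(S)\le\theta(0,1)\le\frac\kappa4+\frac\kappa{\ln n}+\frac1{\ln n}\le2\kappa.
\]

\textit{Nonemptiness.} Let $\Delta=c(n)-c(n-1)=b(n)+(n-1)(b(n)-b(n-1))$. Take $\theta(n,n-1)=1/c(n)$ and $\theta(0,1)=\Delta/c(n)$. All constraints~\eqref{eq:s2} hold with equality. Since $1-2^{-\kappa}\ge\kappa/2$, the margin is
\[
\frac{(1+\tau)\Delta-b(n)-\tau}{c(n)}\ge\frac{\tau(\Delta-1)}{c(n)}\ge\tau\Big(1-\frac1n\Big)(1-2^{-\kappa})>\frac{\kappa\tau}4.
\]
So $S<\bar S$, and the class is nonempty by Theorem~\ref{thm:main}.

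\textit{The exact LP.} For $1\le Z<n$, the inequality $(1+w)^\kappa\le1+\kappa w$ gives
\[
c(Z+1)-c(Z)-1=c(Z)\Big[\Big(1+\frac1{n-Z}\Big)^\kappa-1\Big]+\Big(1+\frac Z{n-Z}\Big)^\kappa-1\le\frac{2\kappa\,c(Z)}{n-Z}.
\]
For $Z=0$, both sides vanish. Let $\theta$ be feasible for~\eqref{eq:small}, with value $r$. Constraint~\eqref{eq:s2} with $k=n-1$ states that
\[
\sum\big[y\,(c(Z+1)-c(Z))-z\,(c(Z)-c(Z-1))\big]\theta\ge0.
\]
The increments of $c$ are at least $1$, and $y\le n-Z$. The last two displays therefore give $\sum(z-y)\theta\le2\kappa r$. Since $M_1(Y,Z)\le\tau(z-y)+c(Z)\ln n$, we conclude that $S\le(2\kappa\tau+\ln n)r=3r\ln n$. Thus $r\ge1/12$.\done

\section{Conclusion}

For positive, nondecreasing, convex costs and linear local tolls, an LP of polynomial size gives the exact PoA at every stability margin below the threshold $\bar S$. When cost plus toll is nondecreasing, it differs from the LP of~\cite{hcb}, after symmetrization, by $n$ inequalities that force the comparison allocation to be optimal. These inequalities leave the value unchanged for marginal-cost tolls and for untolled polynomial costs, but in general they can change it by an unbounded factor.

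Two questions remain. Our lower bound is a limit of games, so it does not decide whether the value $1/r^\star(\bar S)$ is reached at the single margin $S=\bar S$. It also uses unrestricted action sets, and the tradeoff may be more favorable in singleton games or in games on restricted networks.

\begin{thebibliography}{99}
\bibitem{rosenthal} R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{Int. J. Game Theory}, vol. 2, 1973.
\bibitem{aland} S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, ``Exact price of anarchy for polynomial congestion games,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{roughgarden} T. Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{bilo} V. Bil\`o, ``A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games,'' arXiv:1110.5439, 2011.
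\bibitem{chandan} R. Chandan, D. Paccagnan, and J. R. Marden, ``When smoothness is not enough: Toward exact quantification and optimization of the price of anarchy,'' arXiv:1911.07823, 2019.
\bibitem{taxes} D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, ``Optimal taxes in atomic congestion games,'' \emph{ACM Trans. Econ. Comput.}, vol. 9, 2021.
\bibitem{seaton} J. H. Seaton and P. N. Brown, ``On the intrinsic fragility of the price of anarchy,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
\bibitem{singh} V. Singh and P. N. Brown, ``Worst-case equilibria in networked resource allocation games rest on a knife-edge,'' 2025. Reference 20 of~\cite{hcb}.
\bibitem{hcb} C. Hill, B. Collins, and P. N. Brown, ``On the fragility of worst-case Nash equilibria in atomic congestion games,'' arXiv:2609.12220, 2026.
\bibitem{anshelevich} E. Anshelevich, A. Dasgupta, J. Kleinberg, \'E. Tardos, T. Wexler, and T. Roughgarden, ``The price of stability for network design with fair cost allocation,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
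\bibitem{unintended} R. Chandan, D. Paccagnan, and J. R. Marden, ``The unintended consequences of minimizing the price of anarchy in congestion games,'' arXiv:2107.06331, 2021.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of threshold saturation for coupled scalar recursions,'' arXiv:1204.5703, 2012.
\bibitem{cks} G. Christodoulou, E. Koutsoupias, and P. Spirakis, ``On the performance of approximate equilibria in congestion games,'' arXiv:0804.3160, 2008.
\end{thebibliography}

\end{document}
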